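# The exact consensus rate and the limits of imbalance in the distributed solution of convex inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Jing and Wang showed that a continuous-time consensus–subgradient algorithm solves feasible convex inequalities over a balanced time-varying graph whose $\delta$-graph is strongly connected. Their analysis uses a consensus rate that is superexponentially small in the number $n$ of agents. We determine the best rate under the same graph assumptions. The worst-case decay exponent per connectivity window is exactly
$$\theta_n(\delta)=2\delta-\operatorname{arsinh}\big(\cos(\pi/n)\sinh 2\delta\big).$$
No choice of gain gives the algorithm a better worst-case exponent. We then replace balance by a nondecreasing bound $K(t)$ on the ratio of the weights crossing a cut in its two directions. Consensus is guaranteed exactly when $\int^\infty K^{-\lfloor (n-1)/2\rfloor}=\infty$. Thus the exponent in a condition of Martin and Girard is optimal for odd $n$ and can be lowered for even $n$. With a positive nonincreasing gain $b$, the algorithm is guaranteed to solve every feasible system exactly when $\int^\infty bK^{1-n}=\infty$.

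**Keywords:** Multi-agent systems; Convex inequalities; Consensus; Convergence rate; Cut-balance.

## I. Introduction

Many distributed algorithms combine a local correction with a consensus protocol, and their guarantees depend on how quickly that protocol removes disagreement. In [1], Lu, Jing and Wang used this design to solve convex inequalities. They assumed that the graph is balanced and that each edge of a strongly connected digraph accumulates weight at least $\delta$ in every window of length $T$. They imposed no upper bound on the weights. Their estimates rest on a consensus bound $H\gamma^{t-s}$ [1, Lemmas 2 and 3], where
$$\gamma^T=\Big(1-(8n^2)^{-\lfloor n/2\rfloor}\Big)^{1/((\lfloor 1/\delta\rfloor+1)\lfloor n/2\rfloor)}.\tag{1}$$

This bound comes from Martin and Girard [2], who quantified the cut-balance theorem of Hendrickx and Tsitsiklis [3]. In [2], the imbalance $K$ may grow, provided that the values $K^{-\lfloor n/2\rfloor}$ over successive windows have a divergent sum. The authors suggested that this condition is tight, on the evidence of a proof for a three-agent system and simulations for eleven agents.

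Sharper rates are known in other models. For a fixed undirected graph with edge connectivity $e$, Fiedler [4] bounded the spectral gap below by $2e(1-\cos(\pi/n))$. In [5], discrete-time doubly stochastic averaging with positive weights at least $\eta$ was shown to need order $n^2/\eta$ windows, up to constants. In [6], tight discrete-time estimates were obtained in terms of spanning trees. In [7], the worst rate of general persistently excited gradient flows was determined up to dimension-dependent factors. That rate tends to zero when the upper bound on the excitation is removed. These results do not give the optimal $\gamma$ in (1).

In this note we find that value for every $n$ and $\delta$. More generally, we find the exact rate when the weight required across a cut is a symmetric concave function of the cut's size. The slowest network is a path whose odd and even edges are used alternately. For equal weights, the rate of this particular schedule is an instance of Young's formula for relaxation methods [8]. The main task is to prove that no other schedule, on any balanced digraph, is slower.

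We also determine how far balance can be relaxed. For bounded imbalance, we find the worst-case contraction gap within a factor $1-e^{-2\delta}$. For growing imbalance, we give necessary and sufficient conditions for consensus and for solving the inequalities. The second condition removes the square-integrability and bounded-subgradient hypotheses of [1, Theorem 1].

Section II sets out the model. Section III proves the exact rate. Section IV treats unbalanced graphs. Section V contains examples, and Section VI concludes.

**Notation:** Throughout, $n\ge2$, $m=\lfloor n/2\rfloor$ and $h=\lfloor (n-1)/2\rfloor$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathbf 1$ for the all-ones vector. Differential relations hold almost everywhere. We often use that a maximum or minimum of finitely many absolutely continuous functions has, almost everywhere, the same derivative as each function attaining it.

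## II. Problem formulation

### A. Communication graphs

The agents form the set $\mathcal V=\{1,\dots,n\}$. The influence of $j$ on $i$ is a nonnegative, locally integrable function $a_{ij}(t)$. For a nonempty proper subset $A\subset\mathcal V$, put
$$a(A,t)=\sum_{i\in A,\ j\notin A}a_{ij}(t).$$
Fix $\delta,T>0$. The $\delta$-graph consists of the edges $(j,i)$ with $\int_t^{t+T}a_{ij}\ge\delta$ for all $t\ge0$. The graph assumptions of [1] are as follows.

**Assumption 1.** The weights are balanced: $\sum_j a_{ij}(t)=\sum_j a_{ji}(t)$ for all $i$.

**Assumption 2.** The $\delta$-graph is strongly connected.

Assumption 2 implies the cut condition
$$\int_t^{t+T}a(A,s)\,ds\ \ge\ \delta_{|A|}\qquad\text{for all }t\ge0,\ \ \emptyset\ne A\subsetneq\mathcal V,\tag{2}$$
with $\delta_1=\dots=\delta_{n-1}=\delta$.

The weights have *imbalance at most $K$* at time $t$ if $a(\mathcal V\setminus A,t)\le K\,a(A,t)$ for every $A$. This is the cut-balance condition of [3]. Assumption 1 is the case $K=1$.

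### B. Convex inequalities and the consensus model

Agent $i$ knows a convex function $g_i:\mathbb R^d\to\mathbb R$. The system is feasible if $X=\{x:g_i(x)\le0\text{ for all }i\}$ is nonempty. With $g_i^+=\max(g_i,0)$, the algorithm of [1] is
$$\dot x_i=\sum_j a_{ij}(t)(x_j-x_i)-b(t)v_i,\qquad v_i(t)\in\partial g_i^+(x_i(t)),\tag{3}$$
where $b:[0,\infty)\to(0,\infty)$ is nonincreasing. Solutions are locally absolutely continuous. The underlying scalar consensus model is
$$\dot x_i=\sum_j a_{ij}(t)(x_j-x_i).\tag{4}$$
Let $\Phi(t,s)$ be its transition matrix, and let $D(t)=\max_i x_i(t)-\min_i x_i(t)$.

**Definition 1.** The worst-case contraction factor per window is
$$\rho_n(\delta,K)=\sup\ \limsup_{t\to\infty}D(t)^{T/t}.$$
The supremum is over all solutions of (4) whose weights satisfy Assumption 2 and have imbalance at most $K$.

## III. Main result

Given $\delta_1,\dots,\delta_{n-1}>0$, let $J(\theta)$ be the symmetric tridiagonal matrix of order $n-1$ with off-diagonal entries $-\frac12$ and diagonal entries
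$$f_k(\theta)=\frac{\sinh(2\delta_k-\theta)}{\sinh2\delta_k}=\cosh\theta-\coth(2\delta_k)\sinh\theta .$$
The matrix $J(0)$ has the positive eigenvalues $1-\cos(j\pi/n)$, $1\le j<n$. Each $f_k$ decreases strictly to $-\infty$. Hence there is a unique $\theta_*>0$ at which the least eigenvalue of $J(\theta)$ vanishes.

If all $\delta_k$ equal $\delta$, then $f_k(\theta_*)=\cos(\pi/n)$. In that case $\theta_*$ equals
$$\theta_n(\delta)=2\delta-\operatorname{arsinh}\big(\cos(\pi/n)\sinh2\delta\big).\tag{5}$$

**Theorem 1.**

(i) Under Assumption 1 and condition (2),
$$\Big\|\Phi(t,s)-\tfrac1n\mathbf 1\mathbf 1^\top\Big\|\le e^{-\theta_*\lfloor (t-s)/T\rfloor},\qquad t\ge s\ge0 .$$

(ii) Suppose that the sequence $0,\delta_1,\dots,\delta_{n-1},0$ is symmetric and concave. For every $T'\in[T/2,T)$ there are symmetric, periodic, piecewise constant weights on a path that satisfy (2) and
$$\Big\|\Phi(2NT',0)-\tfrac1n\mathbf 1\mathbf 1^\top\Big\|=e^{-2N\theta_*},\qquad N=1,2,\dots$$
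If all $\delta_k$ equal $\delta$, these weights satisfy Assumption 2. Consequently $\rho_n(\delta,1)=e^{-\theta_n(\delta)}$.

(iii) For the weights in (ii), there are strictly feasible affine inequalities on $\mathbb R$ and an initial state such that, for every gain $b$, the solution of (3) satisfies
$$\operatorname{dist}(x_1(t),X)\ge e^{-\theta_*(2+t/T')}\operatorname{dist}(x_1(0),X)>0,\qquad t\ge0 .$$

The proof needs four lemmas. The first is due to Hendrickx and Tsitsiklis [3], in the quantitative form of [2, Lemma 9]. We include its short proof.

**Lemma 1.** Suppose the imbalance at time $t$ is at most $K$, and label the agents so that a given vector $v$ is nondecreasing. For $1\le l\le n$,
$$\sum_{i\le l}K^{1-i}\sum_j a_{ij}(v_j-v_i)\ \ge\ K^{1-l}a(\{1,\dots,l\},t)\,(v_{l+1}-v_l),$$
where the right side is read as $0$ when $l=n$.

*Proof.* Put $\omega_i=K^{1-i}$ for $i\le l$ and $\omega_i=0$ otherwise. Expand the left side in the differences $v_{k+1}-v_k\ge0$. With $A=\{1,\dots,k\}$, the $k$th coefficient is
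$$\sum_{i\le k<j}(\omega_ia_{ij}-\omega_ja_{ji})\ge\omega_k\,a(A,t)-\omega_{k+1}\,a(\mathcal V\setminus A,t).$$
This lower bound is nonnegative for every $k$, and it equals $K^{1-l}a(A,t)$ for $k=l$. ∎

For a solution of (4), let $y_1(t)\le\dots\le y_n(t)$ be the sorted states, and let $A_l(t)$ be a set of $l$ lowest agents. The sum $S_l=\sum_{i\le l}K^{1-i}y_i$ is a minimum over labelings. Lemma 1 therefore shows that every $S_l$ is nondecreasing, and that
$$\dot S_l\ge K^{1-l}a(A_l(t),t)\,(y_{l+1}-y_l),\qquad 1\le l<n.\tag{6}$$
By continuity we also have the following alternative.

> (∗) On any window, either $y_{l+1}-y_l$ vanishes at some time, or $A_l(t)$ is constant.

A *path system* is (4) on $[0,T]$ with weights $a_{k,k+1}=a_{k+1,k}=c_k(t)$, no other edges, and $\int_0^Tc_k=\delta_k$.

**Lemma 2.** Suppose that every path system has a transition matrix of norm at most $\sigma$ on $\mathbf 1^\perp$. Under Assumption 1 and (2), the same bound holds for every $\Phi(t+T,t)$.

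*Proof.* We discard interactions and compare, in the spirit of the censoring inequality of Peres and Winkler [9].

Take $t=0$, $K=1$ and $x(0)\perp\mathbf 1$. Then $S_0=S_n=0$, and the gaps are
$$p_k:=y_{k+1}-y_k=S_{k-1}-2S_k+S_{k+1}.$$
Fix $\varepsilon>0$. For each $k$ there are nonnegative functions $c_k,e_k$ with
$$\dot S_k\ge c_kp_k-e_k,\qquad \int_0^Tc_k=\delta_k,\qquad\int_0^Te_k\le\varepsilon .$$
To find them, use (∗). If $A_k$ is constant, scale $a(A_k,\cdot)$ down to have integral $\delta_k$, take $e_k=0$, and apply (6). Otherwise, support $c_k$ on an interval where $p_k\le\varepsilon/\delta_k$, and take $e_k=c_kp_k$.

Let $z$ solve this path system with $z(0)=y(0)$, and put $Z_k=z_1+\dots+z_k$. The differences $w_k=Z_k-S_k$ satisfy $w(0)=0$, $w_0=w_n=0$ and
$$\dot w_k\le c_k(w_{k-1}-2w_k+w_{k+1})+e_k .$$
Thus $\max_{0\le k\le n}w_k$ has derivative at most $\sum_ke_k$, and so $Z_k(T)\le S_k(T)+n\varepsilon$. Summation by parts at time $T$ gives
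$$\|y\|^2=-\sum_kS_kp_k\le-\sum_kZ_kp_k+n\varepsilon D=\langle z,y\rangle+n\varepsilon D .$$
Since $\|z(T)\|\le\sigma\|x(0)\|$, letting $\varepsilon\to0$ proves the claim. ∎

The next lemma is the source of the exact constant.

**Lemma 3.** Let $\varphi,\psi$ be nondecreasing, locally absolutely continuous functions, each increasing by $2\theta>0$ over every interval of length $2T$. Put $\xi=\varphi-\psi$. Let $\nu=d\varphi/(2\theta)$, a probability measure on one period, and let $\mu=\int\xi\,d\nu$. Then for all $j\ge0$,
$$\int e^{j(\xi-\mu)}d\nu\le\frac1{2\theta}\int_{-\theta}^{\theta}e^{jv}dv .$$

*Proof.* The function $\xi$ is periodic, so within a period it crosses upward every interval $(\alpha,\beta)$ in its range. During this crossing $\varphi$ increases by at least $\beta-\alpha$. Hence
$$\nu(\alpha<\xi<\beta)\ge\frac{\beta-\alpha}{2\theta}.$$
It follows that the quantile function $Q:(0,1)\to\mathbb R$ of $\xi-\mu$ is $2\theta$-Lipschitz.

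Put $U(r)=\theta(2r-1)$. Then $U-Q$ is nondecreasing and has integral zero. Convexity of the exponential, followed by Chebyshev's inequality for two nondecreasing functions, gives
$$\int_0^1\big(e^{jU}-e^{jQ}\big)\,dr\ge j\int_0^1e^{jQ}(U-Q)\,dr\ge0 .\qquad∎$$

**Lemma 4.** The transition matrix $M$ of a path system has norm at most $e^{-\theta_*}$ on $\mathbf 1^\perp$. Equality holds if all odd edges act first and all even edges act afterwards.

*Proof.* Write the norm as $e^{-\theta}$. Extend the weights by $c_k(2T-t)=c_k(t)$, and then periodically. Since the weights are symmetric, the transition matrix over $[0,2T]$ is $M^\top M$. Its spectral radius on $\mathbf 1^\perp$ is $e^{-2\theta}$.

*Step 1: a positive eigensolution.* The gaps $p_k=z_{k+1}-z_k$ of a solution $z$ are coordinates on $\mathbf 1^\perp$. They obey
$$\dot p_k=-2c_kp_k+c_{k-1}p_{k-1}+c_{k+1}p_{k+1},$$
with nonexistent terms omitted. This system preserves nonnegativity. By the Perron–Frobenius theorem it has a nonzero nonnegative solution with $p(t+2T)=e^{-2\theta}p(t)$.

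A positive gap stays positive and makes its neighbors positive within one period. Hence all gaps are eventually positive, and the scaling relation makes them positive at all times.

For this solution set $u_k=-(z_1+\dots+z_k)$. Then $u_0=u_n=0$, and $u_k>0$ for $1\le k<n$. Moreover,
$$\dot u_k=-c_kp_k,\qquad p_k=2u_k-u_{k-1}-u_{k+1}.$$
Put $\varphi_k=-\ln u_k$ and $Y_k=(u_{k-1}+u_{k+1})/(2u_k)\in[0,1)$. Then $\dot\varphi_k=2c_k(1-Y_k)$. Each $\varphi_k$ increases by $2\theta$ per period, so $\theta>0$. With $\nu_k=d\varphi_k/(2\theta)$,
$$4\delta_k=\int_0^{2T}2c_k\,dt=2\theta\int\frac{d\nu_k}{1-Y_k}=2\theta\sum_{j\ge0}\int Y_k^j\,d\nu_k .\tag{7}$$

*Step 2: averaging the logarithmic ratios.* For neighboring indices $k,l\in\{1,\dots,n-1\}$, let $\xi_{kl}=\varphi_k-\varphi_l$ and $\mu_{kl}=\int\xi_{kl}\,d\nu_k$. Periodicity gives
$$\mu_{kl}+\mu_{lk}=\frac1{2\theta}\int_0^{2T}\xi_{kl}\,d\xi_{kl}=0 .$$
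Since the indices form a path, there is a positive vector $\zeta$ with $\zeta_l/\zeta_k=e^{\mu_{kl}}$ for all neighbors. Set $\zeta_0=\zeta_n=0$. With sums over the neighbors $l$ of $k$, we have
$$Y_k=\tfrac12\sum_le^{\xi_{kl}},\qquad \lambda_k:=\tfrac12\sum_le^{\mu_{kl}}=\frac{\zeta_{k-1}+\zeta_{k+1}}{2\zeta_k}.$$
Minkowski's inequality in $L^j(\nu_k)$ and Lemma 3 give, for integers $j\ge1$,
$$2\theta\int Y_k^j\,d\nu_k\le\lambda_k^j\int_{-\theta}^\theta e^{jv}dv .$$
If $\lambda_k<e^{-\theta}$, substitution in (7) yields
$$4\delta_k\le\int_{-\theta}^\theta\frac{dv}{1-\lambda_ke^v}=\ln\frac{e^\theta-\lambda_k}{e^{-\theta}-\lambda_k}.\tag{8}$$
This rearranges to $\lambda_k\ge f_k(\theta)$. If $\lambda_k\ge e^{-\theta}$, the same conclusion holds because $f_k(\theta)\le e^{-\theta}$.

Therefore $J(\theta)\zeta\le0$ entrywise, so $\zeta^\top J(\theta)\zeta\le0$. This proves $\theta\ge\theta_*$.

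*Step 3: equality.* Suppose the odd edges act before the even edges. Viewed on the circle $\mathbb R/2T\mathbb Z$, each $c_k$ is supported on one arc, on which the neighboring $u_l$ are constant. On this arc the functions $\xi_{kl}-\mu_{kl}$ all equal $\varphi_k$ minus its mean. Under $\nu_k$ this is a uniform variable $v\in[-\theta,\theta]$.

Thus $Y_k=\lambda_ke^v$ on the arc. Since $Y_k<1$ at its endpoint, $\lambda_k<e^{-\theta}$, and (8) is an equality. Hence $J(\theta)\zeta=0$. A positive eigenvector of a symmetric matrix with nonpositive off-diagonal entries belongs to its least eigenvalue. So $\theta=\theta_*$. ∎

*Proof of Theorem 1.*

**Part 1.** Under Assumption 1 the transition matrices are doubly stochastic. They fix $\mathbf 1$, preserve $\mathbf 1^\perp$ and have norm at most one. Apply Lemmas 2 and 4 to $\lfloor (t-s)/T\rfloor$ consecutive windows in $[s,t]$. This proves (i).

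**Part 2.** Let $\eta=T-T'$. Communication takes place only in the bursts $[NT',NT'+\eta]$, $N\ge0$. In each burst, edge $\{k,k+1\}$ is active for one half of the burst and receives total weight $\delta_k$. Odd edges go first when $N$ is even, and even edges go first when $N$ is odd. Every window of length $T$ contains a full burst.

Let $M$ be the transition matrix of the first burst. Then $\Phi(2NT',0)=(M^\top M)^N$, and Lemma 4 gives the stated norm.

We next check (2). By symmetry and concavity, $\delta_k=F(\operatorname{dist}(k,n\mathbb Z))$ for a nondecreasing concave function $F$ with $F(0)=0$. Such a function is subadditive. For any set $A$,
$$|A|\equiv\sum_{k=1}^{n-1}k\big(1_A(k)-1_A(k+1)\big)\pmod n .$$
Thus $\delta_{|A|}$ is at most the sum of $\delta_k$ over the path edges leaving $A$. This is (2).

If all $\delta_k$ equal $\delta$, the $\delta$-graph is the bidirectional path. Letting $T'\to T$ and using (i) gives $\rho_n(\delta,1)=e^{-\theta_n(\delta)}$.

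**Part 3.** Take $g_n(x)=-x$ and $g_i\equiv-1$ for $i<n$, so that $X=[0,\infty)$. Start from the eigenvector in Step 1 of Lemma 4. Along (4) the state stays strictly increasing in $i$ and has sum zero, so $x_n(t)>0$. The subgradient term therefore never acts, and (3) coincides with (4) for every gain.

The distance $\operatorname{dist}(x_1(t),X)=u_1(t)$ is nonincreasing. It is multiplied by $e^{-2\theta_*}$ over each period $2T'$. This proves (iii). ∎

**Remark 1.** The estimate $|[\Phi(t,s)]_{ij}-1/n|\le H\gamma^{t-s}$ of [1, Lemma 3] holds with $\gamma=e^{-\theta_n(\delta)/T}$ and $H=e^{\theta_n(\delta)}$. It fails for every smaller $\gamma$, even if $H$ may depend on the weights. For fixed $\delta$, formula (5) gives
$$\theta_n(\delta)\sim\frac{\pi^2\tanh2\delta}{2n^2}\qquad(n\to\infty).$$
As $\delta\to0$, it recovers Fiedler's value $2\delta(1-\cos(\pi/n))$ to first order. As $\delta\to\infty$, the contraction factor decreases only to $\cos(\pi/n)$. Arbitrarily strong links therefore cannot guarantee consensus on a time scale shorter than order $n^2T$.

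## IV. Consensus and convex inequalities over unbalanced graphs

We now drop Assumption 1. For $K\ge1$, define a nonnegative $m\times m$ matrix $P_K$ by
$$(P_Kw)_l=\frac{w_{l-1}+Kw_{l+1}}{1+K},\qquad 1\le l\le m.$$
Here $w_0=0$, and $w_{m+1}$ stands for $w_m$ if $n$ is odd and for $w_{m-1}$ if $n$ is even. This matrix describes the distance to the nearer endpoint of a walk on $\{0,\dots,n\}$. The walk moves toward the center with odds $K:1$ and is killed at the endpoints.

Let $\kappa$ be the spectral radius of $P_K$, and put
$$q=e^{-2\delta},\qquad s_K=\sum_{i=1}^mK^{1-i}.$$
Note that $1\le s_K\le n/2$, and that $s_K\le K/(K-1)$ when $K>1$.

**Theorem 2.** For every constant $K\ge1$,
$$(1-e^{-2\delta})(1-\kappa)\le1-\rho_n(\delta,K)\le1-\kappa,\qquad \frac{K^{-h}}{2s_K^2}\le1-\kappa\le\frac{K^{-h}}{s_K}.$$

**Theorem 3.** Let $K:[0,\infty)\to[1,\infty)$ be nondecreasing. Call weights *admissible* if they satisfy Assumption 2 and have imbalance at most $K(t)$ at time $t$.

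(i) Every solution of (4) reaches consensus, for all admissible weights, if and only if
$$\int_0^\infty K(t)^{-\lfloor (n-1)/2\rfloor}dt=\infty .$$

(ii) Let $b$ be positive and nonincreasing. Every solution of (3) converges to a common point of $X$, for all admissible weights and all feasible convex systems in finite dimension, if and only if
$$\int_0^\infty b(t)K(t)^{1-n}dt=\infty .$$

The upper bounds use the vector $w\in\mathbb R^m$ with entries
$$w_l=\sum_{i\le l}K^{1-i}(y_{n+1-i}-y_i).$$
In particular $w_1=D$.

**Lemma 5.** Suppose that on $[t_0,t_1]$ the imbalance is at most $K$, and that $\int_{t_0}^{t_1}a(A,t)\,dt\ge\delta$ for every nonempty proper $A$. Then, entrywise,
$$w(t_1)\le\widetilde P\,w(t_0),\qquad \widetilde P=qI+(1-q)P_K .$$
Over $m$ consecutive intervals of this kind, ending at $t_m$,
$$D(t_m)\le\Big(1-\big(\tfrac{1-q}2\big)^mK^{-h}\Big)D(t_0).\tag{9}$$

*Proof.* Let $F\ge G$ be nonincreasing absolutely continuous functions on $[t_0,t_1]$. Suppose that either $F=G$ at some time, or $-\dot F\ge r(F-G)$ with $r\ge0$ and $\int r\ge2\delta$. Then
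$$F(t_1)\le qF(t_0)+(1-q)G(t_0).\tag{10}$$
In the first case this follows from $F(t_1)\le G(t_0)$. In the second, apply Gronwall's inequality to $F-G(t_0)$.

For $l<n/2$, take $F=-S_l$ and $G=-(S_{l-1}+KS_{l+1})/(1+K)$. Then
$$(1+K)(F-G)=K^{1-l}(y_{l+1}-y_l).$$
By (6) and (∗), inequality (10) applies with $r=(1+K)a(A_l,\cdot)$. Add the same inequality for the solution $-x$. This gives row $l$ of the claim. When $n$ is odd and $l=m$, the two middle terms cancel, in agreement with the convention $w_{m+1}=w_m$.

For $n=2m$ and $l=m$, take $F=w_m$ and $G=w_{m-1}$. Applying (6) to $x$ and $-x$ shows that (10) holds with $r=a(A_m,\cdot)+a(\mathcal V\setminus A_m,\cdot)$. This gives the last row.

To prove (9), put $\psi_l=\sum_{i\le l}K^{1-i}$, so that $w(t_0)\le D(t_0)\psi$. The vector $\psi-P_K\psi$ vanishes except in entry $m$. That entry is $K^{1-m}/(1+K)$ for odd $n$ and $K^{1-m}$ for even $n$. In both cases it is at least $K^{-h}/2$. Hence
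$$(\widetilde P^m\psi)_1\le1-\tfrac{1-q}2K^{-h}\,[\widetilde P^{m-1}]_{1m}.$$
The superdiagonal entries of $\widetilde P$ are at least $(1-q)/2$, and (9) follows. ∎

The lower bounds use the *biased path*, with weights
$$(a_{k,k+1},a_{k+1,k})=\begin{cases}(c_k,Kc_k),&k<n/2,\\(c_k,c_k),&k=n/2,\\(Kc_k,c_k),&k>n/2.\end{cases}$$
Its imbalance is at most $K$. Start with $x_i=0$ for $i\le m$ and $x_i=1$ otherwise. The gaps $p_k=x_{k+1}-x_k$ satisfy
$$\dot p_k=-(a_{k,k+1}+a_{k+1,k})p_k+a_{k+1,k+2}\,p_{k+1}+a_{k,k-1}\,p_{k-1}.$$
This is the forward equation of a Markov chain $\chi(t)$ started at $m$ and absorbed at $0$ and $n$. From $k$ it jumps down at rate $a_{k,k+1}$ and up at rate $a_{k+1,k}$. Therefore $D(t)$ is its survival probability. During any stretch of time in which only edges of one parity are active, the chain jumps at most once.

*Proof of Theorem 2.*

**Part 1: the size of $\kappa$.** Let $\phi$ be the positive eigenvector of $P_K$ with $\phi_1=1$. Since $P_K$ is substochastic, $\kappa\le1$. The increments $\Delta_l=\phi_l-\phi_{l-1}$ satisfy
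$$\Delta_l=K\Delta_{l+1}+(1+K)(1-\kappa)\phi_l,$$
where $\Delta_{m+1}=0$ for odd $n$ and $\Delta_{m+1}=-\Delta_m$ for even $n$. Hence $0\le\Delta_l\le K^{1-l}$ for $l\le m$, and $1=\phi_1\le\dots\le\phi_m\le s_K$.

Iterating the recursion from $\Delta_1=1$ gives
$$\frac1{1-\kappa}=(1+K)\sum_{l=1}^hK^{l-1}\phi_l+\begin{cases}0,&n\text{ odd},\\K^{m-1}\phi_m,&n\text{ even}.\end{cases}$$
In both cases the coefficients of the $\phi_l$ sum to a number in $[K^hs_K,\,2K^hs_K]$. This proves the bounds on $1-\kappa$.

**Part 2: the rate.** We have $w(0)\le s_KD(0)\phi$. Lemma 5 gives
$$D(NT)\le s_K\big(q+(1-q)\kappa\big)^ND(0).$$
Since $D$ is nonincreasing, $1-\rho_n\ge(1-q)(1-\kappa)$.

For the converse, run the biased path with the bursts from Part 2 of the proof of Theorem 1, with all $\delta_k=\delta$. Assumption 2 holds. The first $N$ bursts form only $N+1$ stretches of constant parity, so the chain makes at most $N+1$ jumps. Thus
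$$D(NT')\ge(P_K^{N+1}\mathbf 1)_m\ge(P_K^{N+1}\phi)_m/\phi_m=\kappa^{N+1}.$$
Letting $T'\to T$ gives $\rho_n\ge\kappa$. ∎

*Proof of Theorem 3.* Write $I_N=[NT,(N+1)T]$.

**Part 1: consensus.** If the integral in (i) diverges, then $\sum_NK(NmT)^{-h}=\infty$ by monotonicity. Inequality (9) gives $D(t)\to0$. The intervals $[y_1(t),y_n(t)]$ are nested, so all states converge to one point.

Suppose instead that the integral converges, which forces $n\ge3$. On $I_N$ use the biased path with parameter $K_N=K(NT)$. Activate the odd edges on the first half of $I_N$ and the even edges on the second half, with $c_k=2\delta/T$. These weights are admissible, and the chain jumps at most twice in $I_N$.

On $I_N$, consider the quantity
$$K_N^{-\min(\chi,\,n-\chi,\,h)}.$$
It equals $1$ after absorption. A jump leaves its conditional expectation unchanged unless $\min(\chi,n-\chi)=h$. In that case the expectation increases by at most $K_N^{-h}$. Passing from $K_N$ to $K_{N+1}$ cannot increase the quantity.

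Consequently, given $\chi(N_0T)=m$, the probability of eventual absorption is at most
$$K_{N_0}^{-h}+2\sum_{N\ge N_0}K_N^{-h}.$$
This is less than $1$ for large $N_0$. The event $\chi(N_0T)=m$ has positive probability, so $\lim_tD(t)>0$.

**Part 2: sufficiency in (ii).** As in [10], [11], we study distances to a feasible point. Fix $z\in X$ and put $e_i=\|x_i-z\|^2$. Convexity gives
$$\dot e_i\le\sum_ja_{ij}(e_j-e_i)-R_i,\qquad R_i=\sum_ja_{ij}\|x_j-x_i\|^2+2b\,g_i^+(x_i).$$
Thus $\max_ie_i$ is nonincreasing for every $z\in X$. In particular the trajectory is bounded.

Now put $K_N=K((N+1)T)$ and $b_N=b((N+1)T)$. Let $e_{(1)}\ge\dots\ge e_{(n)}$ be the sorted values, and let $V_N=\sum_iK_N^{1-i}e_{(i)}$. Lemma 1, with $v=-e$ and $l=n$, gives
$$\dot V_N\le-K_N^{1-n}\sum_iR_i\quad\text{on }I_N.$$
Since $0\le V_{N+1}\le V_N$ at every time, summation yields
$$\sum_NK_N^{1-n}\int_{I_N}\sum_iR_i\,dt<\infty .$$
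By hypothesis and monotonicity, $\sum_Nb_NK_N^{1-n}=\infty$. Hence $\int_{I_N}\sum_iR_i=o(b_N)$ along a subsequence. Along it,
$$E_N:=\int_{I_N}\sum_{i,j}a_{ij}\|x_j-x_i\|^2dt\to0,\qquad\int_{I_N}g_i^+(x_i)\,dt\to0\quad\text{for all }i.\tag{11}$$

Pass to a further subsequence on which $x_i(NT)\to\xi_i$ for each $i$. Choose $r>0$ so that distinct points among the $\xi_i$ are at least $3r$ apart. Put
$$W(t)=\max_i\|x_i(t)-\xi_i\|^2,\qquad\Gamma=\max_ig_i^+(\xi_i).$$
Suppose $W\le r^2$, and let $i$ attain the maximum defining $W$. The terms in the derivative of $\|x_i-\xi_i\|^2$ are bounded as follows.

- If $\xi_j=\xi_i$, then $\langle x_i-\xi_i,x_j-x_i\rangle\le0$ by maximality.
- If $\xi_j\ne\xi_i$, then $\|x_j-x_i\|\ge r$, so $\langle x_i-\xi_i,x_j-x_i\rangle\le\|x_j-x_i\|^2$.
- Convexity gives $\langle v_i,\xi_i-x_i\rangle\le\Gamma$.

Let $\varepsilon_N=W(NT)+2E_N$, which tends to zero along the subsequence. Integration gives
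$$W(NT+\tau)\le\varepsilon_N+2b(0)\Gamma\tau\tag{12}$$
for $0\le\tau\le T$, as long as the right side is less than $r^2$.

Suppose $\Gamma>0$, and choose $i$ with $g_i^+(\xi_i)=\Gamma$. By (12) and continuity, $g_i^+(x_i)\ge\Gamma/2$ on an initial part of $I_N$ of fixed positive length, for all large $N$ in the subsequence. This contradicts (11). So $\Gamma=0$, and (12) gives $W\le\varepsilon_N$ throughout $I_N$.

If the $\xi_i$ were not all equal, condition (2) for $A=\{i:\xi_i=\xi_1\}$ would give $E_N\ge\delta r^2$. This also contradicts (11). Hence all $\xi_i$ equal one point $x^*$, and $x^*\in X$ because $\Gamma=0$. The function $\max_i\|x_i-x^*\|$ is nonincreasing and tends to zero along a sequence of times, so it tends to zero.

**Part 3: necessity in (ii).** Suppose the integral converges. With $K_N=K(NT)$, monotonicity gives
$$C:=T\sum_Nb(NT)K_N^{1-n}<\infty.$$
On $I_N$ use the admissible path weights $a_{k,k+1}=\delta/T$ and $a_{k+1,k}=K_N\delta/T$. Take $d=1$, $g_n(x)=x$ and $g_i\equiv-1$ for $i<n$. Start all agents at $C+1$. Since every $v_i$ lies in $[0,1]$, no state ever exceeds $C+1$.

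On $I_N$ define
$$\Lambda=\sum_kK_N^{1-k}(C+1-x_k).$$
The coupling terms cancel in its derivative, so $\dot\Lambda\le bK_N^{1-n}$. Changing $K_N$ to $K_{N+1}$ cannot increase $\Lambda$. Since $\Lambda(0)=0$, we obtain $C+1-x_1\le\Lambda\le C$. Thus $x_1(t)\ge1$ for all $t$, whereas $X=(-\infty,0]$. ∎

**Remark 2.** The lengths of the intervals play no role in Lemma 5. With $\delta=1$, inequality (9) therefore applies to the intervals used in [2]. It replaces the factor $1-(8n^2K)^{-m}$ of [2, Proposition 2] by $1-0.43^mK^{-h}$. Together with Theorem 3(i), this shows that the exponent $\lfloor n/2\rfloor$ in [2, Assumption 2] is optimal for every odd $n$. For every even $n$, the optimal exponent is $n/2-1$.

## V. Examples

**Example 1.** The first simulation in [1] has $n=9$ and $T=0.3$, with unit weights that switch every half period, so one may take $\delta=0.15$. Bound (1) gives a decay exponent of about $2.0\times10^{-13}$ per window. Formula (5) gives $\theta_9(0.15)\approx0.0176$. The guaranteed consensus time constant falls from about $1.5\times10^{12}$ to about $17$. No smaller value follows from $n$, $\delta$ and $T$ alone.

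For $\delta=1$, we have $\theta_9(1)\approx0.060$. The same path with constant weights has exponent about $0.121$, so scheduling alone halves the rate.

**Example 2.** Let $n=4$ and $K(t)=(1+t)^\alpha$ with $\alpha\ge0$. The condition in [2] guarantees consensus for $\alpha\le1/2$. By Theorem 3, the exact range is $\alpha\le1$. With a constant gain, algorithm (3) is guaranteed to solve feasible inequalities exactly when $\alpha\le1/3$.

With the gain $b(t)=a_0/(t+b_0)$ suggested in [1], every $\alpha>0$ admits a counterexample. For general $n$ and $\beta\ge0$, this gain tolerates $K(t)=\ln^\beta(e+t)$ exactly when $\beta\le1/(n-1)$.

## VI. Conclusion

Under the graph assumptions of [1], the optimal consensus exponent is given by (5). An alternating path shows that no gain improves this exponent for the inequality-solving algorithm in the worst case. Balance can be relaxed precisely as far as the two integral conditions of Theorem 3 allow. For a constant imbalance $K>1$ and finite $\delta$, Theorem 2 leaves a factor $1-e^{-2\delta}$ between its bounds, and the exact rate in that case is not determined here.
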